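\documentclass{llncs}
\usepackage{amsmath,amssymb}

\title{The Decidability Frontier of First-Order Equilibrium Schemes under Imperfect Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In multi-player games on graphs with imperfect information, Nash equilibria and distributed synthesis are undecidable. Doomsday equilibria, in contrast, are decidable for any number of players and arbitrary observations. This raises the question of which notions of equilibria are decidable, and under which assumptions on the information of the players.

We answer it for \emph{equilibrium schemes}. These are first-order sentences in a normal form, whose variables range over pure strategies with synchronous perfect recall, and whose atoms say that the outcome of a profile satisfies an $\omega$-regular objective. Each atom has its own objective, given with the arena. Information is constrained only by a partial order that says who observes at least as much as whom.

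For every scheme and every such order, we prove that the problem is decidable if and only if three combinatorial conditions hold. The decidable class allows arbitrary quantifier alternation even when observations are unrestricted. We also derive exact criteria for two families of concrete equilibria, one of which covers doomsday equilibria with a trusted third party.
\end{abstract}

\section{Introduction}

Games on finite graphs are the standard model for the synthesis of reactive systems. When the components of a system have objectives of their own, as in a security protocol, a solution is a strategy profile that is in equilibrium in some sense. Components have private data, so these games have imperfect information. In that setting it is already undecidable whether two players with incomparable observations can win together against a third~\cite{PR79,PR90}.

One remedy is to restrict the information. Distributed synthesis is decidable when the players are linearly ordered by what they observe~\cite{PR90,KV01}, and information forks characterize the undecidable architectures~\cite{FS05}. Berthon, Maubert, Murano, Rubin and Vardi~\cite{BMMRV} extended the positive result to the \emph{hierarchical instances} of Strategy Logic, in which inner quantifiers range over strategies that are at least as informed as outer ones. Other restrictions on arenas include public actions~\cite{BLMR} and changing hierarchies~\cite{BMB}.

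Another remedy is to change the question. Chatterjee, Doyen, Filiot and Raskin~\cite{CDFR} introduced \emph{doomsday equilibria}, in which all players win and no player can be made to lose unless everybody loses. They proved that their existence is decidable with no assumption on observations, and they pointed out how little was known about which notions have this property. Further notions have since been examined one at a time. Nash equilibria are decidable for two players and undecidable for three~\cite{GPW}. Rational synthesis is studied in~\cite{FGR}, and games against a partially informed adversary in~\cite{CD14}. To our knowledge, no general criterion was known.

In this paper we give such a criterion. A notion of equilibrium is usually defined by a first-order sentence about strategies that compares the outcomes of several profiles. We put the sentence in a normal form, which we call a \emph{scheme}, and we let the objective attached to each profile be part of the input. We then classify all schemes, under all partial orders on information.

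\begin{example}\label{ex:ttp}
Alice and Bob, whose observations are incomparable, exchange messages with the help of a trusted third party (TTP). All three strategies are to be synthesized. All parties must win if nobody deviates. Alice and the TTP together must be able to retaliate against Bob, and Bob and the TTP together against Alice.

If the TTP observes only what both Alice and Bob observe, the problem is decidable, although the players are not linearly ordered. Suppose instead that the TTP observes everything that Alice or Bob observes. Each of the two retaliating pairs is still linearly ordered, but the problem is now undecidable. Both facts follow from Corollary~\ref{cor:ttp}. \qed
\end{example}

Our results are summarized in Table~\ref{tab}. In more detail:
\begin{enumerate}
\item \emph{(All schemes and all orders).} We define \emph{tame} schemes by three conditions. Every tame scheme is decidable, and existential witnesses can be taken with finite memory. Every other scheme is undecidable, already for B\"uchi objectives (Theorem~\ref{thm:main}).
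\item \emph{(Unrestricted information).} When nothing is assumed about the observations of the players, a scheme is decidable exactly when each nested quantifier block contains a single occurrence of a free variable (Corollary~\ref{cor:free}). The number of players and the number of alternations play no role.
\item \emph{(Concrete equilibria).} With one objective per player, we classify doomsday equilibria with joint retaliation under all orders (Corollary~\ref{cor:ttp}). We also classify, under unrestricted information, the notions defined by the payoffs that each coalition must guarantee (Corollary~\ref{cor:payoff}).
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{|p{4.1cm}|p{2cm}|p{5.3cm}|}
\hline
notion & information & decidable if and only if\\
\hline\hline
any scheme & any order & the scheme is tame\\
\hline
any scheme & unrestricted & each nested block has one free occurrence\\
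\hline
doomsday equilibria for an antichain of retaliating sets & any order & each connected set of players has a least informed member\\
\hline
satisfiable payoff guarantees of coalitions & unrestricted & each critical coalition has size $0$, $1$ or $n$\\
\hline
\end{tabular}
\vspace{2mm}
\caption{The decidability criteria, for $n$ players}\label{tab}
\end{table}

The sentences we consider are those of Strategy Logic with imperfect information in which strategies are pure and no quantifier occurs under a temporal operator, as in~\cite{BF25}. In this fragment, tame schemes cover both the hierarchical instances and doomsday equilibria, as well as cases of neither kind (Example~\ref{ex:schemes}). The negative half of Theorem~\ref{thm:main} has two limits. It treats the objectives of different profiles as independent, so a notion that reuses objectives needs a further reduction, as in Section~\ref{sec:appl}. It also allows all arenas that respect the order, so an extra assumption, such as perfect information for one player, may restore decidability~\cite{CD14}.

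Our algorithm combines two ideas. The first is the narrowing of tree automata~\cite{KV99}, which eliminates a strategy that interacts only with less informed ones. The second comes from~\cite{CDFR}: fixing a play can decouple the strategies that produce it. The new step is to move plays between the observation trees of different players, in an order given by Menger's theorem. The normal form, and the idea of classifying sentences with independent atoms, follow Chen's work on database queries~\cite{Chen}. The lower bounds start from the two-process argument of~\cite{PR79,PR90} and from its one-strategy variant for hyperproperties~\cite{FHLST}. Formulas that force two strategies to be equal also appear in~\cite{BF25}.

\section{Equilibrium Schemes for Imperfect Information Games}\label{sec:def}

In this section, we define arenas, schemes and tameness, and we state the main theorem. We fix a number $n$ of players and a finite partial order $(P,\preceq)$ of \emph{types}. A larger type stands for more information.

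\paragraph{{\bf Game arena}}
An \emph{arena} is a tuple $G=(S,s_{\sf init},\Sigma,\Delta,(O_t)_{t\in P})$. Here $S$ and $\Sigma$ are finite nonempty sets of states and actions, $s_{\sf init}\in S$, and $\Delta:S\times\Sigma^n\to S$. Each $O_t$ is a partition of $S$ into \emph{observations}, and $O_t$ refines $O_r$ whenever $r\preceq t$. We write $O_t(s)$ for the observation that contains $s$. A \emph{play} is a sequence $(s_0,\bar\sigma_0)(s_1,\bar\sigma_1)\dots$ with $s_0=s_{\sf init}$ and $s_{k+1}=\Delta(s_k,\bar\sigma_k)$.

\paragraph{{\bf Strategies and objectives}}
A \emph{strategy of type $t$} is a map $\lambda:O_t^*\to\Sigma$. A play is \emph{consistent} with $\lambda$ for Player~$i$ if $\bar\sigma_k(i)=\lambda(O_t(s_0)\dots O_t(s_k))$ for all $k$. The \emph{outcome} of $(\lambda_1,\dots,\lambda_n)$ is the unique play that is consistent with $\lambda_i$ for Player~$i$, for all $i$. An \emph{objective} is an $\omega$-regular subset of $S^\omega$, given by a deterministic parity automaton. A \emph{B\"uchi objective} asks that a given set of states be visited infinitely often.

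The turn-based arenas of~\cite{CDFR} are a special case: $\Delta$ ignores all actions but one, and a player can recompute his own past actions from his strategy.

\paragraph{{\bf Schemes}}
Each variable has a type and ranges over the strategies of that type. We compare variables by their types, and write $x\preceq y$. A \emph{goal} is an atom $g(x_1,\dots,x_n)$, where $g$ is a symbol for an objective. It is true if the outcome of its \emph{profile} $(x_1,\dots,x_n)$ satisfies that objective. The variables of a profile need not be distinct.

An \emph{existential block} is a formula $\exists X\,(\psi_1\wedge\dots\wedge\psi_m)$, with $m\ge1$ and $X$ a finite nonempty set of variables, such that:
\begin{itemize}
\item each \emph{item} $\psi_j$ is a goal or a universal block;
\item the bipartite graph that joins each item to its free variables in $X$ is connected.
\end{itemize}
\emph{Universal blocks} $\forall X\,(\psi_1\vee\dots\vee\psi_m)$ are defined dually. The \emph{goals of} a block $B$ are its items that are goals. Its other items are its \emph{sub-blocks}, and $B$ is their \emph{parent}. A block that has a parent is \emph{nested}.

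A \emph{scheme} is a block $\Phi$ without free variables, in which no variable is quantified twice and no two goals have the same symbol or the same profile. We call $\Phi$ \emph{decidable} if one can decide, given an arena and an objective for each goal, whether $\Phi$ is true. Blocks correspond to the layered formulas of~\cite{Chen}, and they give a normal form.

\begin{proposition}\label{prop:nf}
Every first-order sentence over goals is effectively equivalent to a positive Boolean combination of schemes, whose objectives are Boolean combinations of the original ones.
\end{proposition}
\begin{proof}
Push negations into the objectives. By induction, we write each subformula as a positive combination of goals and blocks, renaming bound variables apart. For $\exists x\,\psi$, put $\psi$ in disjunctive normal form and distribute $\exists x$. In each disjunct, move out the conjuncts in which $x$ is not free, and drop the quantifier if none remains. Otherwise, merge with $\exists x$ the remaining conjuncts that are existential blocks. The result is connected through $x$. The universal case is dual.

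Finally, each goal is an item of the innermost block that binds one of its variables. So goals with the same profile are items of the same block and can be merged. We then give each goal its own symbol. \qed
\end{proof}

\paragraph{{\bf Tame schemes}}
Let $B$ be a block that binds the set $X$.
\begin{itemize}
\item Two variables are \emph{tied} in $B$ if they are free in the same sub-block of $B$. The \emph{clusters} of $B$ are the connected components of the graph of ties on $X$.
\item An \emph{anchor} of a cluster $K$ is a free variable of $B$ that is tied to a member of $K$. We write $z\preceq K$ if $z\preceq x$ for all $x\in K$.
\item A goal of $B$ \emph{meets} $K$ if it contains a variable of $K$. It \emph{reads} a free variable $z$ of $B$ if it contains $z$, or meets a cluster of which $z$ is an anchor.
\item A \emph{route} is a sequence $a_0,K_1,a_1,\dots,K_m,a_m$ with $m\geq1$, where the $a_i$ are pairwise distinct goals of $B$, and $K_i$ is a cluster met by both $a_{i-1}$ and $a_i$. Clusters may repeat.
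\end{itemize}

\begin{definition}
A scheme is \emph{tame} if each of its blocks satisfies:
\begin{itemize}
\item[$(T_1)$] every nonempty subset of $X$ that is connected by ties has a $\preceq$-least member;
\item[$(T_2)$] if $z$ is an anchor of a cluster $K$, then $z\preceq K$;
\item[$(T_3)$] if the first goal of a route reads $z$ and the last one reads $z'$ (possibly $z=z'$), then $z\preceq K$ or $z'\preceq K$ for every cluster $K$ on the route.
\end{itemize}
\end{definition}

Intuitively, a tie can compare two strategies on all histories, whereas a goal inspects them along one play. Conditions $(T_1)$ and $(T_2)$ ask for a hierarchy along ties only. Condition $(T_3)$ prevents a poorly informed strategy from synchronizing two plays that the outer strategies can tell apart.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a scheme over a finite partial order of types.
\begin{enumerate}
\item If $\Phi$ is tame, then it is decidable, in elementary time for fixed $\Phi$. If moreover $\Phi$ is an existential block and is true, then finite-memory witnesses for the variables of this block can be computed.
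\item If $\Phi$ is not tame, then it is undecidable, even for B\"uchi objectives.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:schemes}
(Doomsday) For $n\ge2$ and objectives $\varphi_1,\dots,\varphi_n$, the existence of a doomsday equilibrium is expressed by
\[
\exists x_1\dots x_n\Big(g_0(x_1,\dots,x_n)\wedge\bigwedge_i\forall (y^i_j)_{j\neq i}\ g_i(y^i_1,\dots,x_i,\dots,y^i_n)\Big),
\]
with $g_0=\bigcap_j\varphi_j$ and $g_i=\varphi_i\cup\bigcap_j\overline{\varphi_j}$. No two distinct variables are tied and there is no route. So the scheme is tame for every order.

(Hierarchical sentences) Suppose that $x\preceq y$ whenever $y$ is quantified in the scope of $x$. Then Proposition~\ref{prop:nf} produces only tame schemes. Indeed, the variables of a block are above its free variables, which gives $(T_2)$ and $(T_3)$. When the quantifier on $x$ is merged with other blocks, a connected set either contains $x$ or lies in one of these blocks, so $(T_1)$ is preserved.

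(Weak adversary) The scheme $\exists x\,\forall y\,\exists z\ g(x,y,z)$ is tame exactly when $x\preceq y$, by $(T_2)$. This is the case solved for parity objectives in~\cite{CD14}.

(Comparing strategies) The block $\forall y\,(g(x,y)\vee g'(x',y))$ can say that $x'$ wins against every opponent against which $x$ wins. Preceded by $\exists x\,x'$, it is tame exactly when $x$ and $x'$ are comparable and $y$ is above the \emph{smaller} one. So $y$ may be incomparable with the larger one, or strictly below it. \qed
\end{example}

We use the following facts in both halves of the proof.

\begin{lemma}\label{lem:basic}
Let $B$ be a block of a scheme $\Phi$.
\begin{enumerate}
\item Any two distinct goals of $B$ are joined by a route. If $B$ has a goal, then every free variable of $B$ is read by some goal.
\item Assume $(T_1)$ and $(T_2)$ in all blocks of $\Phi$, and let $z,p$ be free in $B$. Then $z$ and $p$ are comparable. If the parent of $B$ binds $p$ but not $z$, then $z\preceq p$.
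\end{enumerate}
\end{lemma}
\begin{proof}
(1) In the connected graph that defines $B$, contract each cluster together with the sub-blocks adjacent to it. This gives a connected bipartite graph on goals and clusters. A free variable occurs in a goal of $B$ or is an anchor of a cluster, and both claims follow.

(2) Let $B'$ be the innermost block that binds $z$ or $p$, say $p$. Both variables are free in the sub-block of $B'$ that contains $B$, so they are tied in $B'$. If $B'$ also binds $z$, apply $(T_1)$ to $\{z,p\}$. Otherwise $z\preceq p$ by $(T_2)$. \qed
\end{proof}

\section{Decidability of Tame Schemes}\label{sec:dec}

In this section, we prove the first part of Theorem~\ref{thm:main}. We fix a tame scheme, an arena and objectives. We add a new least type $\bot$ with $O_\bot=\{S\}$. We show that every block defines a regular property of its free variables. All constructions are effective.

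\paragraph{{\bf Regular relations}}
Let $T_t$ be the tree $O_t^*$. A strategy of type $t$ is a labelling of $T_t$. For $r\preceq t$, the surjection $O_t\to O_r$ extends to a projection $T_t\to T_r$. Composing with it \emph{lifts} each labelling of $T_r$ to a labelling of $T_t$.

A set of labellings by a finite alphabet is \emph{definable} if it is defined by a formula of monadic second-order logic (MSO). We use the following classical facts.
\begin{itemize}
\item MSO formulas and alternating parity tree automata are effectively equivalent, and the truth of MSO sentences on $T_t$ is decidable~\cite{Rab69,MS95}.
\item A nonempty definable set contains a labelling generated by a finite automaton, and one can be computed~\cite{Rab72}.
\item (Narrowing~\cite{KV99}.) If a set of labellings of $T_t$ is definable, so is the set of labellings of $T_r$ whose lift belongs to it. Indeed, replace each direction in the transitions of an automaton by its projection. The two acceptance games are bisimilar, since a node and its projection have the same label.
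\end{itemize}

The \emph{$t$-code} of a play $(s_k,\bar\sigma_k)_{k\ge0}$ is the labelling of $T_t$ that puts $(s_k,\bar\sigma_k)$ on the node $O_t(s_0)\dots O_t(s_{k-1})$ for each $k$, and a blank on all other nodes. The set of $t$-codes of plays is definable.

Consider a relation whose arguments are plays and strategies of types $\preceq t$. It is \emph{$t$-regular} if some MSO formula on $T_t$ holds of the $t$-codes of the plays and the lifts of the strategies exactly when the relation holds. Such relations are closed under Boolean operations, and under quantification over plays and over strategies of type $t$. Satisfaction of an objective by a play is $t$-regular for every $t$. Consistency of a play with a strategy of type $t$ is $t$-regular.

The next lemma says that any number of plays can be moved down the order, and that one play can be moved up.

\begin{lemma}\label{lem:move}
Let $r\preceq t$, and let $R$ be a relation on plays and on strategies of types $\preceq r$.
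\begin{itemize}
\item[(a)] If $R$ is $t$-regular, then it is $r$-regular.
\item[(b)] If $R$ is $r$-regular and has at most one play argument, then it is $t$-regular.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The $t$-code of a play is definable on $T_t$ from the lift of its $r$-code. Indeed, let $v_0$ be the root, and let $v_{k+1}=v_k\cdot O_t(s)$, where $s$ is the state written at $v_k$ in the lift. By induction, $v_k=O_t(s_0)\dots O_t(s_{k-1})$, and the lift carries $(s_k,\bar\sigma_k)$ there. The $t$-code keeps the labels of this branch and erases the others. So $R$ is definable on $T_t$ from lifts of labellings of $T_r$, and narrowing applies.

(b) A \emph{section} is a nonempty prefix-closed set $F\subseteq T_t$ in which every node has, for each $o\in O_r$, exactly one child in $F$ whose direction projects to $o$. Being a section is expressible in MSO. The projection is an isomorphism from a section onto $T_r$, and it maps lifts back to the original labellings.

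Every single branch of $T_t$ lies in a section. If a section contains the branch of the $t$-code of a play, then the isomorphism maps this code to the $r$-code. So we quantify existentially over such a section, or over any section if there is no play, and we interpret the formula for $R$ in it. \qed
\end{proof}

\begin{proposition}\label{prop:reg}
Every block of a tame scheme is $t$-regular, where $t$ is the greatest type of its free variables, or $\bot$ if it has none.
\end{proposition}

This type exists by Lemma~\ref{lem:basic}. We prove the proposition by induction, for a block $B$ whose sub-blocks satisfy it. By complementation we may assume that $B$ is existential. Let $X$ be the set of variables that it binds. We introduce a play $\pi_a$ for each goal $a$ of $B$. Then we eliminate first the variables of $X$, and next the plays.

\paragraph{{\bf Eliminating the strategies}}
For an occurrence of a variable $x$ at position $i$ of a goal $a$, the \emph{consistency condition} says that $\pi_a$ is consistent with $x$ for Player~$i$.

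For $Y\subseteq X$, let $\Theta_Y$ say that there are values of $Y$ that satisfy the consistency conditions of the variables of $Y$, and all sub-blocks with a free variable in $Y$. Let $N(Y)$ be the set of variables outside $Y$ that are tied to a member of $Y$. The arguments of $\Theta_Y$ are the variables of $N(Y)$ and the plays of the goals that contain a variable of $Y$.

\begin{lemma}\label{lem:cluster}
Let $Y\subseteq X$ be nonempty and connected by ties, and let $y$ be a least member of $Y$, of type $t$. If all variables of $N(Y)$ are $\preceq y$, then $\Theta_Y$ is $t$-regular.
\end{lemma}
\begin{proof}
We use induction on $|Y|$. Let $Y_1,\dots,Y_k$ be the connected components of $Y\setminus\{y\}$. Each $Y_j$ has a least member by $(T_1)$. Moreover $N(Y_j)\subseteq N(Y)\cup\{y\}$, so the variables of $N(Y_j)$ are below $y$, hence below that member. By induction and Lemma~\ref{lem:move}(a), $\Theta_{Y_j}$ is $t$-regular.

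The free variables of a sub-block are pairwise tied, so they meet at most one $Y_j$. A sub-block that has a free variable in $Y$ but none in any $Y_j$ has $y$ as a greatest free variable, so it is $t$-regular. The consistency conditions of $y$ are $t$-regular too. Now $\Theta_Y$ is obtained by applying $\exists y$ to the conjunction of these sub-blocks, these conditions and the $\Theta_{Y_j}$. \qed
\end{proof}

For a cluster $K$, the set $N(K)$ is its set of anchors. So the lemma applies to $K$ by $(T_1)$ and $(T_2)$. The block $B$ holds if and only if there are plays $(\pi_a)_a$ that satisfy the following \emph{constraints}:
\begin{itemize}
\item the relation $\Theta_K$, for each cluster $K$;
\item the objective of $a$ on $\pi_a$, for each goal $a$ of $B$;
\item the consistency conditions of the free variables of $B$.
\end{itemize}

\paragraph{{\bf Eliminating the plays}}
Let $t_1\prec\dots\prec t_h$ be the types of the free variables of $B$, and let $t_0=\bot$. A free variable of type $t_i$ has \emph{rank} $i$.

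We also give each constraint a rank $i$ such that it is $t_i$-regular. For $\Theta_K$, take the largest $i$ such that $t_i$ is below all types in $K$. The anchors of $K$ have rank at most $i$ by $(T_2)$, so $\Theta_K$ is $t_i$-regular by Lemmas~\ref{lem:cluster} and~\ref{lem:move}(a). The other constraints have one play, and each is $t_i$-regular for some $i$. Finally, by Lemma~\ref{lem:move}(b), we raise to $h$ the rank of every constraint with at most one play.

Say that a play \emph{reads} a variable if they are arguments of a common constraint. This agrees with the definition for goals, so $(T_3)$ gives the following property.
\begin{itemize}
\item[$(*)$] Let $\pi_0,\dots,\pi_m$ be distinct plays, where $m\ge1$ and $\pi_{j-1},\pi_j$ are arguments of a constraint $\theta_j$. If $\pi_0$ reads $z$ and $\pi_m$ reads $z'$, then the rank of each $\theta_j$ is at least the smaller of the ranks of $z$ and $z'$.
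\end{itemize}

\begin{lemma}\label{lem:plays}
Consider a finite set of ranked constraints that satisfies $(*)$, and in which the constraints with at most one play have rank $h$. Then the existence of plays that satisfy all the constraints is a $t_h$-regular relation.
\end{lemma}
\begin{proof}
We use induction on the number of plays. If all constraints have rank $h$, we take their conjunction and quantify the plays.

Otherwise, let $\theta$ be a constraint of least rank $i<h$. It has two distinct plays $\pi,\pi'$ as arguments. Call a play \emph{high} if it reads a variable of rank greater than $i$. Consider the graph in which two plays are adjacent when they share a constraint. It does not contain two vertex-disjoint paths, possibly of length zero, from $\{\pi,\pi'\}$ to high plays. Indeed, joining such paths by $\theta$ would contradict $(*)$. By Menger's theorem~\cite{Men}, there is thus a set $M$ of at most one play that meets every path from $\{\pi,\pi'\}$ to a high play.

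Let $D$ be the set of plays reachable from $\{\pi,\pi'\}\setminus M$ without visiting $M$. It is nonempty and contains no high play. Consider a constraint with an argument in $D$. All its plays are in $D\cup M$. All its variables have rank at most $i$, since they are read by a play of $D$. Its own rank is at least $i$. So it is $t_i$-regular by Lemma~\ref{lem:move}(a).

Replace all these constraints by their conjunction, with the plays of $D$ quantified existentially. The new constraint is $t_i$-regular and has at most one play. By Lemma~\ref{lem:move}(b) we may give it rank $h$.

Property $(*)$ still holds. No new pair of plays shares a constraint, the only new readings concern variables of rank at most $i$, and all constraints have rank at least $i$. There are fewer plays, so the induction hypothesis applies. \qed
\end{proof}

This proves Proposition~\ref{prop:reg}.

\begin{proof}[of Theorem~\ref{thm:main}, part 1]
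By Proposition~\ref{prop:reg}, $\Phi$ is equivalent to a computable MSO sentence on $T_\bot$, whose truth is decidable. The number of steps of the construction is bounded in terms of $\Phi$. Each step adds a bounded number of quantifier alternations, or translates once between formulas and automata. So the running time is elementary for fixed $\Phi$.

Suppose that $\Phi$ is existential and true. Its constraints are $\bot$-regular, so they are satisfied by ultimately periodic plays. The codes of these plays are generated by finite automata, and hence are definable. For each cluster, follow the recursion of Lemma~\ref{lem:cluster} from the top. When $Y$ is reached, the arguments of $\Theta_Y$ have finite-state values that satisfy it. The values of $y$ that satisfy the conjunction in that proof then form a nonempty definable set. We choose a finite-memory strategy in it and continue with $Y_1,\dots,Y_k$. \qed
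\end{proof}

\section{Undecidability of the Other Schemes}\label{sec:undec}

In this section, we prove the second part of Theorem~\ref{thm:main}. We first replace arenas by a more convenient model. We then show that a block of any shape can quantify over a word, and we use this to encode a tiling problem.

\paragraph{{\bf Tests}}
A language is \emph{weak} if it is a Boolean combination of $\omega$-regular safety languages. A product of safety monitors is a deterministic B\"uchi automaton for such a language.

Fix a finite set $C$ of \emph{signals}, and for each type $t$ an equivalence $\equiv_t$ on $C$ that is finer for larger types. Give each variable $x$ a finite alphabet $A_x$. An \emph{answer function} for a variable $x$ of type $t$ is a map $C^*\to A_x$ that is invariant under letterwise $\equiv_t$. We denote it by $x$ as well. Its \emph{output} on $c\in C^\omega$ is the word $x[c]$ whose $k$-th letter is $x(c_0\dots c_{k-1})$, for $k\geq0$.

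A \emph{test} on a set $Z$ of variables is a pair $(d,W)$, where $d:\prod_{z\in Z}A_z\to C$ and $W$ is a weak language over $\prod_{z\in Z}A_z$. Given answer functions, there is a unique word $c$ in which each $c_k$ is the image under $d$ of the $k$-th letter of $(z[c])_{z\in Z}$. We call it the \emph{run} of the test. The test \emph{holds} if $(z[c])_{z\in Z}\in W$ for this run.

A \emph{test instance} of $\Phi$ consists of signals, equivalences, alphabets, and a test on the variables of each goal. In a test instance, quantifiers range over answer functions, and a goal is true when its test holds.

\begin{lemma}\label{lem:arena}
From a test instance of $\Phi$, one can compute an arena and B\"uchi objectives on which $\Phi$ has the same truth value.
\end{lemma}
\begin{proof}
Let $V$ be the set of variables of $\Phi$, and let $\Sigma=V\times\prod_{x\in V}A_x$. The first components of the $n$ actions of the first round are called \emph{names}. All later states remember them.

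If the names spell the profile $(x_1,\dots,x_n)$ of a goal, then this goal is unique, and from the next round on the arena runs its test $(d,W)$. In each round, it takes the $A_{x_i}$-component of the action of Player~$i$ as the output of $x_i$, using the first such player if the variable is repeated. It stores the signal given by $d$ in the state, and updates a deterministic B\"uchi automaton for $W$. If the names spell no profile of a goal, the state no longer changes. The partition $O_t$ shows only the $\equiv_t$-class of the stored signal. The states without a signal form one more observation.

The objective of a goal with profile $(x_1,\dots,x_n)$ is as follows. If the names spell this profile, it is the acceptance condition of the automaton. Otherwise, among the positions $i$ whose name is not $x_i$, take one for which $x_i$ is bound outermost. The objective holds if and only if this variable is universal. This is a B\"uchi objective, since the names are stored.

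Call a strategy for $x$ \emph{honest} if it announces the name $x$. An honest strategy induces an answer function, and every answer function arises in this way. On honest strategies, each goal agrees with its test. It remains to show that restricting all quantifiers to honest strategies does not change the truth value of $\Phi$.

We show this by induction for every block whose free variables have honest values. Consider an existential block, and a witness for it in which some variables are dishonest. Every goal that contains one of them, at any depth, is false for all values of the inner variables. So replacing them by honest strategies can only turn goals from false to true. By monotonicity we get an honest witness, and the induction hypothesis applies to the items. Universal blocks are dual. \qed
\end{proof}

\begin{lemma}\label{lem:sim}
Let $D$ be a block with quantifier $Q$ and set of free variables $Z$. Fix the signals, the equivalences and the alphabets of $Z$. For every weak language $W$, one can choose alphabets for the variables bound inside $D$, and tests for the goals inside $D$, such that $D$ is equivalent to
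\[
Q\,c\in C^\omega:\ \big(c,(z[c])_{z\in Z}\big)\in W .
\]
Moreover, every item can be made equivalent to any given test on its free variables.
\end{lemma}
\begin{proof}
The second claim is immediate for goals. For a block it follows from the first, because being the run of a test is a safety property of $(c,(z[c])_z)$ that holds for exactly one $c$.

We prove the first claim by induction on the nesting depth. By complementation we may assume that $D$ is existential. Give every variable of the set $Y$ bound by $D$ the alphabet $C\times\prod_{z\in Z}A_z$. In each item $\psi$, choose a free variable $y_\psi\in Y$. By induction, make $\psi$ equivalent to the following test. The signal is the $C$-component of the output $w$ of $y_\psi$, and the test requires that:
\begin{itemize}
\item all variables of $Y$ that are free in $\psi$ output $w$, and $w\in W$;
\item each $z\in Z$ that is free in $\psi$ outputs the $z$-component of $w$.
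\end{itemize}

If $w=(c,(z[c])_z)$ is in $W$, let all variables of $Y$ output $w$ whatever the signals are. Then all the tests have run $c$ and hold.

Conversely, suppose that all the tests hold. If their runs agree before position $k$, then each variable has the same $k$-th output in all tests that contain it. As $D$ is connected, all variables of $Y$ have the same $k$-th output, so the runs agree at position $k$. Hence the tests have a common run $c$ and a common word $w\in W$. Each $z\in Z$ is free in some item, so $w=(c,(z[c])_z)$. \qed
\end{proof}

\paragraph{{\bf Tilings}}
A \emph{tiling system} is a finite nonempty set $\Gamma$ with two binary relations ${\sf Hor}$ and ${\sf Ver}$. A \emph{tiling} is a map $\tau:\mathbb N^2\to\Gamma$ such that $(\tau(i,j),\tau(i+1,j))\in{\sf Hor}$ and $(\tau(i,j),\tau(i,j+1))\in{\sf Ver}$ for all $i,j$. The existence of a tiling is undecidable (by~\cite{Ber} for the plane, and by compactness for $\mathbb N^2$). Let $U=\{0,1\}^2$ and $E=U\times U\times\Gamma\times\Gamma$.

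\begin{lemma}\label{lem:tile}
From a tiling system one can compute a weak language $W_0\subseteq E^\omega$ such that the following are equivalent, where $f,f'$ range over maps $U^*\to\Gamma$ and $u,u'$ over $U^\omega$:
\begin{enumerate}
\item[(1)] there is a tiling;
\item[(2)] $\exists f\ \forall u,u':\ (u,u',f[u],f[u'])\in W_0$;
\item[(3)] $\exists f,f'\ \forall u,u':\ (u,u',f[u],f'[u'])\in W_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A finite word over $U$ \emph{points at} the cell $(i,j)$ if each of its two tracks contains a single $1$, at positions $i$ and $j$ respectively. Write $u_{<k}$ for the prefix of $u$ of length $k$. Let $(u,u',v,v')\in W_0$ if for all $k$:
\begin{itemize}
\item if $u_{<k}$ and $u_{<k+1}$ point at the same cell, then $v_k=v_{k+1}$;
\item if $u_{<k}$ points at $(i,j)$, and $u'_{<k}$ points at $(i,j)$, $(i+1,j)$ or $(i,j+1)$, then respectively $v_k=v'_k$, $(v_k,v'_k)\in{\sf Hor}$ or $(v_k,v'_k)\in{\sf Ver}$.
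\end{itemize}
This is an $\omega$-regular safety language. A tiling gives (2), by letting $f$ return the tile of the cell pointed at. Clearly (2) implies (3). Given (3), the first condition says that $f$ takes a single value $\tau(i,j)$ on the words that point at $(i,j)$. The second says that $f'$ takes the same value, and that $\tau$ is a tiling. \qed
\end{proof}

We also need a variant in which an opponent claims to have found a violation of $W_0$. Let $W_1$ be the weak language of all $(c,w,(u,u',v,v'))$ over $U\times\Gamma\times E$ such that
\[
(u,u',v,v')\in W_0,\quad\text{or}\quad c=u\text{ and }w\neq v,\quad\text{or}\quad c=u'\text{ and }w\ne v'.
\]
For $e=(u,u',v,v')$, there is a word $c$ with $(c,f[c],e)\in W_1$ unless $v=f[u]$, $v'=f[u']$ and $e\notin W_0$. So (2) is equivalent to
\begin{enumerate}
\item[(4)] $\exists f\ \forall e\in E^\omega\ \exists c:\ (c,f[c],e)\in W_1$.
\end{enumerate}

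\begin{proof}[of Theorem~\ref{thm:main}, part 2]
Let $B$ be a block that violates $(T_1)$ or $(T_2)$ if there is one, and a block that violates $(T_3)$ otherwise. Dualizing the scheme and complementing all tests negates $\Phi$ and does not affect $(T_1)$--$(T_3)$. So we may assume that $B$ is existential. Let $X$ be the set that it binds. We build a test instance whose truth value tells whether a given system has a tiling, and Lemma~\ref{lem:arena} then concludes.

In each proper ancestor of $B$, the items that do not contain $B$ are made true if the ancestor is existential, and false otherwise. Then $\Phi$ is equivalent to $B$ preceded by the quantifiers of its ancestors.

The sub-blocks of $B$ are universal. By Lemma~\ref{lem:sim}, each can require that a weak condition on the outputs of its free variables holds for all signal words $c$. In particular, it can require that two answer functions, or components of them, are equal. Several requirements on the same sub-block are conjoined. The items of $B$ that we do not mention are true, and the variables that we do not mention get a one-letter alphabet.

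\medskip\noindent
\emph{Case 1: $(T_1)$ fails.} Let $Y\subseteq X$ be connected and have no least member, and let $x_0$ be minimal in $Y$. Take a shortest path of ties $x_0,\dots,x_m$ in $Y$ to a variable that is not above $x_0$. Then $x_0\preceq x_i$ for $i<m$. By minimality, $x_0$ and $x_m$ are incomparable.

Let $C=U\times U$. A type sees the first component of a signal exactly if it is above the type of $x_0$, and the second exactly if it is above the type of $x_m$. All $x_i$ have alphabet $\Gamma$. For $0<i<m$, a sub-block that ties $x_{i-1}$ and $x_i$ requires that they are equal. A sub-block that ties $x_{m-1}$ and $x_m$ requires that $(u,u',x_{m-1}[c],x_m[c])\in W_0$ for all $c=(u,u')$.

Now $x_0$ is an arbitrary function of the first component, $x_m$ is an arbitrary function of the second, and $x_1,\dots,x_{m-1}$ can and must equal $x_0$. So $\Phi$ is equivalent to~(3).

\medskip
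In the other two cases $C=U$, and each type either sees the signals completely or not at all. The block $B$ has a free variable, so it has a parent, which is universal and binds some free variable of $B$. Fix a constant word $c^\circ\in U^\omega$. It suffices to make $B$ equivalent to one of the following formulas.
\begin{itemize}
\item[(I)] $\exists u,u':(u,u',z[u],z'[u'])\notin W_0$. Here $z$ and $z'$ are universal variables, possibly equal, that see the signals and have alphabet $\Gamma$.
\item[(II)] $\exists u:(u,z[u],p[c^\circ])\in W_1$. Here $z$ is an existential variable that sees the signals and has alphabet $\Gamma$, and $p$ is bound by the parent of $B$ and has alphabet $E$.
\end{itemize}
With (I), $\Phi$ is the negation of (2) or of (3). With (II), $z$ is bound outside the parent of $B$, and $p[c^\circ]$ ranges over $E^\omega$, so $\Phi$ is equivalent to (4).

\medskip\noindent
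\emph{Case 2: $(T_2)$ fails.} Let $z$ be an anchor of a cluster $K$ with $z\not\preceq K$. There is a simple path of ties $z=x_0,x_1,\dots,x_m$ with $x_1,\dots,x_m\in K$, such that $z\preceq x_i$ for $i<m$ and $z\not\preceq x_m$. Let exactly the types above that of $z$ see the signals. Then $x_m$ outputs the same word whatever the signals are.

Give $z$ the alphabet $\Gamma$, and the variables of $X$ the alphabet $\Gamma\times E\times E$. Let $(u,u',v,v')$ and $e$ be the second and third components of the word of $x_m$. The sub-blocks along the path require that the first components of $x_1,\dots,x_{m-1}$ equal $z$. So a sub-block that ties $x_{m-1}$ and $x_m$ has access to $z[c]$. It requires, for all $c$, that $c=u$ implies $z[c]=v$, and that $c=u'$ implies $z[c]=v'$. These requirements can be met for all $u,u',e$, and they force $v=z[u]$ and $v'=z[u']$.

If $z$ is universal, the last sub-block also requires $(u,u',v,v')\notin W_0$. This gives (I) with $z'=z$.

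If $z$ is existential, it requires $(u,v,e)\in W_1$ instead. Let $p$ be free in $B$ and bound by its parent, and give it the alphabet $E$. In addition, every item of $B$ requires that the following outputs on $c^\circ$ are all equal: the third components of its free variables in $X$, and the output of $p$ if $p$ is free in it. For a goal, this is a test with constant $d$. For a sub-block, it is a condition of the form ``for all $c$, if $c=c^\circ$ then \dots''. As $B$ is connected, these requirements force $e=p[c^\circ]$. They are met if all variables of $X$ output $p[c^\circ]$ in their third component, whatever the signals are. This gives (II).

\medskip\noindent
\emph{Case 3: $(T_1)$ and $(T_2)$ hold in all blocks, and $(T_3)$ fails.} Take a route $a_0,K_1,\dots,K_m,a_m$ and an index $j$ such that $a_0$ reads $z$, $a_m$ reads $z'$, $z\not\preceq K_j$ and $z'\not\preceq K_j$.

We may assume that $z'$ is bound by the parent of $B$. If $z$ is, reverse the route. If neither is, let $p$ be free in $B$ and bound by its parent. By Lemma~\ref{lem:basic}, we have $z\preceq p$, hence $p\not\preceq K_j$, and some goal $b$ reads $p$. Take a shortest route from $b$ to a goal $a_i$, or the empty route if $b$ is already some $a_i$. If $i\geq j$, go from $a_0$ to $a_i$ and then to $b$. If $i<j$, go from $a_m$ to $a_i$ and then to $b$. Either way we get a route through $K_j$ that violates $(T_3)$ and whose last goal reads $p$.

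Let exactly the types above that of $z$ or that of $z'$ see the signals. Then the least member of $K_j$ does not see them. We show that, for any alphabets $A_z,A_{z'}$ and any weak language $R$, the block $B$ can be made equivalent to
\[
\exists u,u':\ (u,u',z[u],z'[u'])\in R. \tag{$\dagger$}
\]
This suffices, since $z'$ is universal. If $z$ is universal, the complement of $W_0$ gives (I). If $z$ is existential, the language of all $(u,c^\circ,v,v')$ with $(u,v,v')\in W_1$ gives (II).

Give the variables of $X$ three components, with alphabets $U\times U\times A_z\times A_{z'}$, then $A_z$, and then $A_{z'}$. Every sub-block requires that its free variables in $X$ are equal. It also requires that their second component equals $z$ if $z$ is free in it, and that their third component equals $z'$ if $z'$ is free in it. Thus all variables of a cluster $K$ have the same answer function $f_K$, and $f_{K_j}$ ignores the signals. Moreover, $a_0$ has access to the output of $z$, either directly or through a cluster, and $a_m$ has access to the output of $z'$.

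Put $K_0=K_1$ and $K_{m+1}=K_m$. In the test of $a_i$, let $w_i=(u,u',v,v')$ be the first component of the output of a chosen variable of $K_i$. The signals are the letters of $u$ if $i<j$, and those of $u'$ if $i\geq j$. The test requires that a chosen variable of $K_{i+1}$ also has first component $w_i$. In addition, $a_0$ requires that $w_0\in R$ and that $z$ outputs $v$, and $a_m$ requires that $z'$ outputs $v'$.

Suppose that $B$ holds. We show by induction on $k$ that $w_0,\dots,w_m$ agree at position $k$. For $i\neq j$, the goals $a_{i-1}$ and $a_i$ have produced the same signals before position $k$, so $f_{K_i}$ gives them the same $k$-th letter. For $i=j$ this holds because $f_{K_j}$ ignores the signals. The first component of this letter is the $k$-th letter of both $w_{i-1}$ and $w_i$. So all $w_i$ equal one word $(u,u',v,v')\in R$. The run of $a_0$ is $u$ and the run of $a_m$ is $u'$, so $v=z[u]$ and $v'=z'[u']$. This proves $(\dagger)$.

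Conversely, let $u,u'$ witness $(\dagger)$. Let all variables of $X$ output $(u,u',z[u],z'[u'])$ in their first component, whatever the signals are. In the clusters of which $z$ or $z'$ is an anchor, the corresponding component copies that variable, which $(T_2)$ allows. The remaining components are constant. Then all items of $B$ hold. \qed
\end{proof}

\section{Decidability of Particular Notions of Equilibria}\label{sec:appl}

In this section, each player has one type, and the $i$-th variable of every goal has the type of Player~$i$. Information is \emph{unrestricted} if the types of distinct players are incomparable, so that the observations of the players are arbitrary.

\begin{corollary}\label{cor:free}
Under unrestricted information, a scheme is decidable if and only if every nested block contains exactly one occurrence of a free variable.
\end{corollary}
\begin{proof}
If the condition holds, then clusters are singletons without anchors, and at most one goal of each block reads a variable. So the scheme is tame.

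Conversely, suppose that a tame scheme violates the condition. Every nested block has at least one free occurrence, so take an innermost block $B$ with two. Each sub-block of $B$ has just one, and it is an occurrence of a variable bound by $B$. So the clusters of $B$ are singletons, and the two occurrences lie in goals $a,b$ of $B$. By Lemma~\ref{lem:basic}, their variables are comparable, so both have the type of the same Player~$i$. Hence $a\ne b$, and there is a route from $a$ to $b$. Its first cluster consists of a variable of $a$ bound by $B$, which belongs to a player other than $i$. This violates $(T_3)$. \qed
\end{proof}

\begin{example}
A strategy $x_i$ is \emph{dominant} for $\varphi_i$ if it wins against every profile of the other players against which some strategy wins; see~\cite{DF14} for the use of dominance in synthesis. This is expressed by the block
\[
{\sf Dom}_i(x_i)=\forall y_1\dots y_n\,\big(\overline{\varphi_i}(y_1,\dots,y_n)\vee\varphi_i(y_1,\dots,x_i,\dots,y_n)\big).
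\]
The scheme $\exists x_1\,\forall x_2\dots x_n\,\big(\varphi_1(x_1,\dots,x_n)\vee\bigvee_{i>1}\neg{\sf Dom}_i(x_i)\big)$ asks whether Player~1 can win against all opponents who play dominant strategies. It has two alternations, and by Corollary~\ref{cor:free} it is decidable for every $n$ and arbitrary observations. \qed
\end{example}

In the next two results, the input is an arena with one objective $\varphi_i$ for each player.

\paragraph{{\bf Joint retaliation}}
Let $\mathcal H$ be a family of nonempty proper subsets of the players, none of which contains another. An \emph{$\mathcal H$-doomsday equilibrium} is a strategy profile such that:
\begin{enumerate}
\item its outcome satisfies all objectives;
\item for each $H\in\mathcal H$, every play consistent with the strategies of $H$ satisfies either all $\varphi_i$ with $i\in H$, or none of $\varphi_1,\dots,\varphi_n$.
\end{enumerate}
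The family of singletons gives the notion of~\cite{CDFR}. Call two players \emph{adjacent} if they belong to a common $H\in\mathcal H$.

\begin{corollary}\label{cor:ttp}
For every such family $\mathcal H$ and every order on the types, the existence of an $\mathcal H$-doomsday equilibrium is decidable if and only if every nonempty connected set of players has a member of least type.
\end{corollary}
\begin{proof}
The problem is expressed by the scheme
\[
\exists x_1\dots x_n\Big(g_0(x_1,\dots,x_n)\wedge\bigwedge_{H\in\mathcal H}\forall (y_j^H)_{j\notin H}\ g_H\Big),
\]
where the profile of $g_H$ has $x_i$ for $i\in H$ and $y^H_j$ for $j\notin H$. Conditions $(T_2)$ and $(T_3)$ are vacuous, and $(T_1)$ is the stated condition. This gives decidability.

If the condition fails, take the arena given by Case~1 and Lemma~\ref{lem:arena}, in which the test of $g_0$ always holds. Define the objectives of the players as follows. If the names spell $(x_1,\dots,x_n)$, all players win. If they spell the profile of $g_H$, the members of $H$ win exactly when $g_H$ holds, and the other players win exactly when it fails. On all other plays, everybody loses.

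An outcome then satisfies all objectives exactly when all $x_i$ are honest. Consider a play consistent with honest strategies of $H$. Its names can spell the profile of $g_{H'}$ only if $H\subseteq H'$, that is, $H'=H$. In that case the retaliation condition holds exactly when $g_H$ does, and for all other names it holds trivially. Every such play is an outcome against some strategies of the other players, since they can play fixed sequences of actions. So an equilibrium exists if and only if the scheme is true. \qed
\end{proof}

In Example~\ref{ex:ttp}, the three parties form a connected set, and Alice and Bob are incomparable. So the problem is decidable exactly when the TTP is below both.

\paragraph{{\bf Payoff guarantees}}
The \emph{payoff} of a play is the vector in $\{0,1\}^n$ that says which objectives it satisfies. Fix a set $A_H\subseteq\{0,1\}^n$ for every set $H$ of players. A profile is an \emph{$A$-equilibrium} if, for every $H$, all plays consistent with the strategies of $H$ have their payoff in $A_H$. Doomsday equilibria and Nash equilibria with a prescribed payoff are of this form.

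We call $A$ \emph{satisfiable} if some payoff $v_0$ lies in all $A_H$. Otherwise there is never an equilibrium. A set $H$ is \emph{critical} if, for some payoff $v$, it is inclusion-minimal among the sets with $v\notin A_H$.

\begin{corollary}\label{cor:payoff}
Let $A$ be satisfiable. Under unrestricted information, the existence of an $A$-equilibrium is decidable if and only if every critical set has size $0$, $1$ or $n$.
\end{corollary}
\begin{proof}
A profile is an equilibrium exactly when, for each payoff $v$ and each minimal $H$ with $v\notin A_H$, no play consistent with the strategies of $H$ has payoff $v$. The sets of size $1$ and $n$ give an instance of the doomsday scheme of Example~\ref{ex:schemes}. The empty set gives a separate scheme $\forall y_1\dots y_n\,g(y_1,\dots,y_n)$. Both are tame.

Now let $H$ be minimal with $v\notin A_H$, where $2\le|H|<n$. The scheme $\exists (x_i)_{i\in H}\,\forall (y_j)_{j\notin H}\ g$ violates $(T_1)$. In the arena given by Case~1 and Lemma~\ref{lem:arena}, assign payoff $v$ to the plays in which every $j\notin H$ announces the name $y_j$ and $g$ fails. Assign payoff $v_0$ to all other plays.

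In an equilibrium, the strategies of $H$ avoid $v$, so they are honest and witness the scheme. Conversely, take honest witnesses for $H$, and let every $j\notin H$ announce a name other than $y_j$. A play with payoff $v$ is then consistent with the strategy of no player outside $H$, and not with all the strategies of $H$. By the minimality of $H$, this profile is an equilibrium. \qed
\end{proof}

\section{Conclusion}

We have classified the first-order equilibrium schemes, for pure strategies with synchronous perfect recall and independent $\omega$-regular objectives, under every partial order on information. The decidable schemes are exactly the tame ones. Hierarchical sentences and doomsday equilibria are two special cases of tameness. Under unrestricted information, the feature that makes doomsday equilibria decidable is also necessary for a scheme: each nested block refers to one outer strategy, in one profile.

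Our upper bound is elementary for each tame scheme, but we have not determined the exact complexity of each. The classification also does not address arenas in which some player is required to have perfect information, or quantifiers nested under temporal operators.

\end{document}
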